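# Closed-Form Sharp Bounds and Complete Identification of Joint Probabilities of Potential Outcomes and Observed Variables under Monotonicity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under monotonicity assumptions, joint probabilities of potential outcomes and observed variables are currently bounded by a linear program of exponential size. This paper solves that program in closed form, given experimental data or exogenous observational data. The solution covers every almost-sure increment-limited assumption and any numbers of treatments and outcome levels. The sharp upper bound is a shortest path, and the sharp lower bound is given by a spanning forest. For monotone treatment response and other limits on consecutive increments, we also obtain closed forms and all testable implications when the two kinds of data are combined. We show that two natural extensions encode arbitrary linear systems and admit no comparable formulas. Finally, we give necessary and sufficient conditions for identification.

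## 1 INTRODUCTION

**Table 1:** Sharp bounds with and without monotonicity assumptions (MAs).

| Research | Treatment | Outcome | MA | Form |
|---|---|---|---|---|
| Tian and Pearl (2000) | Binary | Binary | None, or $Y_0\le Y_1$ | Closed form |
| Zhang et al. (2025) | Binary | Ordinal | None, or $Y_0\le Y_1$ | Closed form |
| Shu and Li (2026) | Discrete | Discrete | None | Closed form |
| Hashimoto et al. (2026) | Discrete | Ordinal | Increment- and probability-limited | Numerical |
| This paper, one data source | Discrete | Ordinal | Any increment limits | Closed form |
| This paper, combined data | Discrete | Ordinal | Limits on consecutive increments | Closed form |

Many causal questions involve several potential outcomes (POs) of one subject together with that subject's observed variables (OVs). For a treatment $X$ with $d_X$ values and an ordinal outcome $Y$ with $d_Y$ values, the basic quantities are the joint POs/OVs probabilities
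$$\mathbb P(Y_0=y_0,\dots,Y_{d_X-1}=y_{d_X-1},X=x,Y=y).$$
Their sums include the probabilities of causation (PoC) (Pearl, 1999; Li and Pearl, 2024). Data usually determine only an interval for such a probability, and one wants formulas for its endpoints.

Tian and Pearl (2000) found these formulas for binary variables. Without an MA, Shu et al. (2025) proposed multivalued formulas, and Shu and Li (2026) proved them sharp. Under an MA, the explicit bounds we know of concern two treatments, with ordinal outcomes (Zhang et al., 2025) or real-valued ones (Arnold et al., 2020; Chaoge et al., 2026).

For more treatments, Hashimoto et al. (2026) introduced increment-limited MAs, which confine each difference $Y_s-Y_t$ to an interval. They computed sharp bounds by a linear program (LP) with $d_Xd_Y^{d_X}$ variables. They worked numerically because symbolic methods (Balke and Pearl, 1997; Sachs et al., 2023) do not scale. They also exhibited one MA that identifies the joint distribution. In related work, Kaido and Ponomarev (2025) and Zhou and Sun (2026) derive testable implications of support restrictions from PO marginals. Kawakami and Tian (2026) obtain identification from comonotonicity.

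In this paper, we represent an increment-limited MA by a graph with about $d_Xd_Y$ nodes and read the answers from that graph.

1. From one data source, we give both sharp bounds on every joint probability, and on every conjunction of two POs, under every such MA. Under monotone treatment response we cover all conjunctions (Theorems 1 and 2).
2. From combined data, we give all testable implications and both sharp bounds on every joint POs/OVs probability, under any limits on consecutive increments (Theorem 3).
3. For general MAs, a conjunction of three POs, or the use of combined data, already forces exponentially large coefficients (Theorem 4).
4. We characterize identification from one data source. Among MAs that allow a zero effect, the identifying assumption of Hashimoto et al. is also necessary, up to relabeling the treatments (Theorems 5 and 6).

All proofs are in the Appendix.

## 2 MOTIVATING EXAMPLE

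**Dataset.** Consider a hypothetical trial with three doses and three outcome levels.

| | Poor (0) | Fair (1) | Good (2) |
|---|---|---|---|
| $Y_0$ | 0.70 | 0.25 | 0.05 |
| $Y_1$ | 0.20 | 0.60 | 0.20 |
| $Y_2$ | 0.05 | 0.25 | 0.70 |

**Question.** *"For what share of patients does each increase in dose improve the outcome?"* This is $\mathbb P(Y_0=0,Y_1=1,Y_2=2)$.

Without an MA, the share lies in $[0,0.60]$. The identifying assumption of Hashimoto et al. is refuted here, since it requires $\mathbb P(Y_2=2)\le\mathbb P(Y_0\ge1)$. Our formulas give $[0.10,0.50]$ if a higher dose never harms. They give $[0.40,0.50]$ if, in addition, each step adds at most one level. Section 7 carries out the calculation by hand.

## 3 NOTATIONS AND BACKGROUND

Let $d_X,d_Y\ge2$, $[d]=\{0,\dots,d-1\}$ and $z_+=\max\{z,0\}$. Write $\mathbf Y=(Y_0,\dots,Y_{d_X-1})$, and call a value $\mathbf y\in[d_Y]^{d_X}$ a *type*. Types are ordered coordinatewise, with maximum $\vee$ and minimum $\wedge$.

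**Models and Data.** A *model* is a distribution of $(\mathbf Y,X)$, with $Y=Y_X$. Every such distribution arises from a structural causal model. Experimental data give each $\mathbb P(Y_x)$, and observational data give $\mathbb P(X,Y)$. A model is *compatible* if it satisfies the assumptions and reproduces the data. The sharp bounds $\underline{\mathbb P}$ and $\overline{\mathbb P}$ are the minimum and maximum over compatible models. A quantity is *identified* if it takes the same value in all of them.

**Assumptions in Previous Works.** The following are Assumptions 1, 9 and 12 of Hashimoto et al. (2026).

**Assumption 1** (Exogeneity). $Y_x$ is independent of $X$ for each $x$.

**Assumption 2** (Increment-limited monotonicity). Almost surely, $\underline D_{st}\le Y_s-Y_t\le\overline D_{st}$ for all $s>t$. The limits are known and are integers or infinite.

**Assumption 3** (Monotonic incremental treatment effect, MITE). Almost surely, $0\le Y_s-Y_t\le1$ for all $s>t$.

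From now on, an MA means an instance of Assumption 2. A type that satisfies it is *admissible*. The *comparison graph* joins two treatments if their difference has a finite limit. An MA is *adjacent* if this graph has only edges $\{s,s+1\}$.

Monotone treatment response (MTR), $Y_0\le\dots\le Y_{d_X-1}$ (Manski, 1997), is adjacent. Monotonicity relative to a common control has a star as its comparison graph. Monotonicity in a factorial design has a grid.

## 4 THE THRESHOLD GRAPH OF A MONOTONICITY ASSUMPTION

**Thresholds.** A *threshold* $i=(x,k)$ stands for the event $E_i=\{Y_x\ge k\}$. It is *true* at the types in $E_i$ and *false* at the others. All thresholds with $k\le0$ are merged into one node $\top$, and all with $k\ge d_Y$ into one node $\bot$. Experimental data give $G_i=\mathbb P(E_i)$.

**Rules.** A type satisfies the *rule* $i\Rightarrow j$ unless $i$ is true and $j$ is false. The rules of an MA are the following, for $k\in[d_Y]$:

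- the trivial rules $(x,k+1)\Rightarrow(x,k)$;
- the rules $(s,k)\Rightarrow(t,k-D)$, for each finite limit written in the form $Y_s-Y_t\le D$.

A type is admissible exactly when it satisfies these rules. The *profile* of a measure $\mu$ on types is the vector $w_i=\mu(E_i)$. The next lemma is the familiar quantile coupling, or equivalently Stanley's (1986) description of the order polytope.

**Lemma 1.** *Fix a list of rules containing the trivial ones. A vector $w$ with $w_\bot=0$ is the profile of a nonnegative measure on the types satisfying the list if and only if $w_i\le w_j$ for each rule $i\Rightarrow j$.*

Thus experimental data are compatible with an MA exactly when $G_i\le G_j$ for each of its rules.

**The Graph.** The *threshold graph* has two arcs for each rule $i\Rightarrow j$: an arc $i\to j$ of length $G_j-G_i$, and an arc $j\to i$ of length $0$. Let $\rho(i,j)$ be the length of a shortest path from $i$ to $j$.

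## 5 BOUNDING WITH MONOTONICITY ASSUMPTIONS

### 5.1 Experimental Data

A *conjunction* is an event
$$Q=\{a_x\le Y_x\le b_x\text{ for all }x\},\qquad 0\le a_x\le b_x\le d_Y-1.$$
Write $x^-=(x,a_x)$ and $x^+=(x,b_x+1)$. A treatment is *unrestricted* if its interval is all of $[d_Y]$. A single type is the case $\mathbf a=\mathbf b$. In this subsection we fix an MA and compatible experimental data.

**Theorem 1** (Upper bounds). *Let $Q$ be the set of types satisfying any further list of rules. For each such rule $i\Rightarrow j$, add an arc $j\to i$ of length zero. Then $\overline{\mathbb P}(Q)$ is the distance from $\bot$ to $\top$ in the enlarged graph. In particular,*
$$\overline{\mathbb P}(E_j\setminus E_i)=\rho(i,j),\qquad \overline{\mathbb P}(Q)=\min_{s,t}\rho(s^+,t^-)\ \text{ for a conjunction }Q. \tag{1}$$
*For an admissible type $\mathbf y$,*
$$\overline{\mathbb P}(\mathbf y)=\min\{G_j-G_i:\ i\Rightarrow j\text{ is a rule of the MA with }i\text{ false and }j\text{ true at }\mathbf y\}. \tag{2}$$

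**Theorem 2** (Lower bounds).

*(i) Let $\mathbf y$ be admissible. Put $q_i=G_i$ if $i$ is false at $\mathbf y$, and $q_i=1-G_i$ otherwise. Let $H$ be the undirected graph with an edge for each rule whose two ends have the same truth value at $\mathbf y$. Then*
$$\underline{\mathbb P}(\mathbf y)=\Big(1-\sum_iq_i+\max_{F\text{ a forest in }H}\ \sum_{ij\in F}\min\{q_i,q_j\}\Big)_+ . \tag{3}$$

*(ii) If a conjunction $Q$ leaves all treatments other than $s$ and $t$ unrestricted, then*
$$\underline{\mathbb P}(Q)=\big(\mathbb P(a_s\le Y_s\le b_s)-\rho(s^+,t^+)-\rho(t^-,s^-)\big)_+ .$$

*(iii) Suppose the comparison graph is contained in a tree with root $r$. Then every conjunction has $\underline{\mathbb P}(Q)=(1-\alpha-\beta)_+$, where*
$$\alpha=\min_{0\le k_x\le b_x+1}\Big\{G_{(r,k_r)}+\sum_{(s,t)}\rho\big((s,k_s),(t,k_t)\big)\Big\},$$
$$\beta=\min_{a_x\le k_x\le d_Y}\Big\{1-G_{(r,k_r)}+\sum_{(s,t)}\rho\big((t,k_t),(s,k_s)\big)\Big\}.$$
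*The minima are over integer vectors $(k_x)$, and the sums are over the edges of the tree, with $s$ the parent of $t$.*

**Remark.** Validity of (3) is the inequality of Hunter (1976) and Worsley (1982), applied to thresholds. That inequality is known to be sharp when pairwise probabilities are only bounded from below (Boros et al., 2014). This is the closest precedent for part (i).

**Corollary 1.** *Suppose the comparison graph is a forest and $\mathbf y$ is admissible. Among the rules $i\Rightarrow j$ of an edge $e$, let $m_e^+$ be the largest $G_i$ with $j$ false at $\mathbf y$. Let $m_e^-$ be the largest $1-G_j$ with $i$ true at $\mathbf y$. Empty maxima are zero. Then*
$$\underline{\mathbb P}(\mathbf y)=\Big(1-\sum_x\mathbb P(Y_x\ne y_x)+\sum_e(m_e^++m_e^-)\Big)_+ . \tag{4}$$
*Under MTR, the sharp bounds for a nondecreasing $\mathbf y$ are*
$$\underline{\mathbb P}(\mathbf y)=\Big(1-\sum_x\mathbb P(Y_x\ne y_x)+\sum_{x=0}^{d_X-2}\big[\mathbb P(Y_x>y_{x+1})+\mathbb P(Y_{x+1}<y_x)\big]\Big)_+,$$
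$$\overline{\mathbb P}(\mathbf y)=\min\Big\{\min_x\mathbb P(Y_x=y_x),\ \min_{x,\ y_x<k\le y_{x+1}}\big[\mathbb P(Y_{x+1}\ge k)-\mathbb P(Y_x\ge k)\big]\Big\}.$$

For $d_X=2$, these give the bounds on a single counterfactual level in Theorem 3 of Zhang et al. (2025).

### 5.2 Observational Data

On the event $X=x$, the condition $Y=y$ is the same as $Y_x=y$, so it can be absorbed into $Q$.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold and every treatment has positive probability. Given observational data, the sharp bounds on $\mathbb P(Q,X=x)$ are $\mathbb P(X=x)\,\underline{\mathbb P}(Q)$ and $\mathbb P(X=x)\,\overline{\mathbb P}(Q)$, computed with $G_{(t,k)}=\mathbb P(Y\ge k\mid X=t)$.*

With experimental data alone and no exogeneity, $X$ is unconstrained, and the sharp bounds are $[0,\overline{\mathbb P}(Q)]$.

### 5.3 Combined Data

We now drop exogeneity and use both sources, as Tian and Pearl (2000) did. Let the MA be adjacent, and put $O_{(x,k)}=\mathbb P(X=x,Y\ge k)$.

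**The Fused Graph.** Keep all thresholds $(x,k)$ with $0\le k\le d_Y$ distinct, and truncate $k-D$ to this range in the rules. Add the rules $(s,k)\Rightarrow(s+1,k)$ for $k\in\{0,d_Y\}$. A rule joining two treatments is a *cross rule*. Form two arcs per rule as before, and then change the lengths in three ways:

- subtract $\mathbb P(X=x,Y=k)$ from the arc $(x,k+1)\to(x,k)$;
- subtract $O_j$ from each arc going from treatment $s$ to a threshold $j$ of treatment $s+1$;
- add $O_j$ to each arc going from a threshold $j$ of treatment $s+1$ to treatment $s$.

Let $\ell(C)$ be the length of a directed cycle $C$, and let $\rho^*$ denote shortest-path distance.

Fix an admissible $\mathbf y$ and a treatment $x$. Let $\ell_{\mathbf y,x}(C)$ be the length of $C$ computed from a population in which everyone has $(\mathbf Y,X)=(\mathbf y,x)$. It is an integer that does not depend on the data.

**Sources and Sinks.** For $t\ne x$, let $t'$ be the neighbor of $t$ in the direction of $x$. Among the cross rules $i\Rightarrow j$ between $t$ and $t'$, define
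$$C_t^+=\{i: j\text{ is false at }\mathbf y\},\qquad C_t^-=\{j: i\text{ is true at }\mathbf y\}.$$
The added rules make both sets nonempty. If $t<x$, call $\{(t,y_t)\}$ and $C_t^+$ *sources*, and call $\{(t,y_t+1)\}$ and $C_t^-$ *sinks*. If $t>x$, exchange these roles. This gives $2(d_X-1)$ sources and as many sinks.

For a threshold $i$ of $t$ or $t'$, put
$$\kappa_i^t=O_i\,\mathbb I(i\text{ belongs to }\max\{t,t'\})-G_i\,\mathbb I(t>x).$$
For a source $I$ arising from $t$ and a sink $J$ arising from $u$, put
$$\Delta(I,J)=\min_{i\in I,\,j\in J}\{\rho^*(i,j)+\kappa_j^u-\kappa_i^t\}.$$

**Theorem 3** (Combined data). *Let the MA be adjacent.*

*(i) The two data sets are jointly compatible with the MA if and only if the fused graph has no negative cycle.*

*(ii) In that case, the sharp upper bound on $\mathbb P(\mathbf Y=\mathbf y,X=x,Y=y_x)$ is*
$$\min\Big\{\mathbb P(X=x,Y=y_x),\ \min_{C:\ \ell_{\mathbf y,x}(C)>0}\frac{\ell(C)}{\ell_{\mathbf y,x}(C)}\Big\}.$$

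*(iii) The sharp lower bound is*
$$\Big(\mathbb P(X=x,Y=y_x)-\min_\sigma\sum_I\Delta\big(I,\sigma(I)\big)\Big)_+,$$
*where $\sigma$ ranges over the bijections from sources to sinks.*

**Remark.** Under MTR, a rectangular cycle gives, for $s<t$ and $k<l$,
$$\mathbb P(s\le X\le t,\ k\le Y<l)\le\mathbb P(Y_t\ge k)-\mathbb P(Y_s\ge l).$$
For binary variables this yields the monotonicity test $\mathbb P(Y_0=1)\le\mathbb P(Y=1)\le\mathbb P(Y_1=1)$ of Tian and Pearl (2000). Part (i) completes that test in every dimension.

### 5.4 Limits of Closed Forms

Each bound above is a maximum or minimum of explicit affine functions of the data. It can be evaluated in time polynomial in $d_Xd_Y$, using shortest paths, spanning forests, dynamic programming, minimum-ratio cycles or optimal assignment.

Write a rational affine function as $(c_0+\sum_lc_lp_l)/c$ with integers in lowest terms, where the $p_l$ are the $G_i$ and the observational probabilities. Call $\max_l|c_l|$ its *height*. All functions in Theorems 1–3 have polynomial height. The next theorem shows that this fails if the condition on the comparison graph is simply dropped from Theorem 2(iii) or Theorem 3.

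**Theorem 4** (Limits).

*(i) Take $N$ equations of the forms $z_p+z_q=z_r$ and $z_p=\gamma$, with unknowns and constants in $[0,1]$. There are an MA with $d_Y=2$ and $d_X=O(N)$, compatible experimental data, and observational data, for which the following are equivalent:*

- *the equations have a solution;*
- *the experimental data give $\underline{\mathbb P}(Y_0=Y_1=Y_2=0)=0$;*
- *the two data sets are jointly compatible with the MA.*

*(ii) For each $N\ge1$, some MA with $d_Y=2$ and $d_X=O(N)$ has the following two properties. Every expression of the lower bound in (i) as a finite maximum of rational affine functions contains a function of height at least $2^N$. For some joint POs/OVs probability, so does every expression of its sharp upper bound from combined data as a finite minimum.*

Systems of the form in (i) encode all bounded rational linear systems, up to scaling. Similar universality theorems are known for multicommodity flows and local marginal polytopes (Itai, 1978; Průša and Werner, 2015). Boushehrian et al. (2026) prove a different limitation, on the number of terms in instrumental variable bounds.

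## 6 IDENTIFICATION WITH MONOTONICITY ASSUMPTIONS

Fix an MA and compatible experimental data. Write $i\preceq j$ if $\rho(j,i)=0$. By (1), this means that $E_i\subseteq E_j$ almost surely in every compatible model. Call a type *possible* if it satisfies $i\Rightarrow j$ whenever $i\preceq j$.

**Theorem 5** (Complete identification criteria).

*(i) $\mathbb E[f(\mathbf Y)]$ is identified if and only if*
$$f(\mathbf y)+f(\mathbf y')=f(\mathbf y\vee\mathbf y')+f(\mathbf y\wedge\mathbf y')\quad\text{for all possible }\mathbf y,\mathbf y'.$$

*(ii) The probability of a conjunction $Q$ is identified if and only if $\overline{\mathbb P}(Q)=0$ or there are treatments $s,t$ with*
$$x^+\preceq s^+\preceq t^-\preceq x^-\quad\text{for all }x.$$
*In the latter case, $\mathbb P(Q)=\mathbb P(Y_t\ge a_t)-\mathbb P(Y_s>b_s)$.*

*(iii) The distribution of $\mathbf Y$ is identified if and only if every two thresholds are comparable under $\preceq$. It is then*
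$$\mathbb P(\mathbf Y=\mathbf y)=\big(\min_x\mathbb P(Y_x\ge y_x)-\max_x\mathbb P(Y_x>y_x)\big)_+ . \tag{5}$$

By (ii), an identified conjunction of positive probability is always a difference of two threshold probabilities, as in Pearl's (1999) binary formula. By (iii), the full distribution is identified only when the MA and the data force comonotonicity.

**Theorem 6** (Necessity of MITE). *Suppose the MA allows a zero effect, that is, $\underline D_{st}\le0\le\overline D_{st}$ for all $s>t$. It identifies the distribution of $\mathbf Y$ for all compatible experimental data if and only if it implies Assumption 3 after some relabeling of the treatments.*

Under exogeneity, both theorems apply to the distribution of $\mathbf Y$ given $X=x$, as in Corollary 2.

## 7 APPLICATION TO WORKED EXAMPLES

### 7.1 Experimental Data

**The Trial of Section 2.** For $\mathbf y=(0,1,2)$, we have $\sum_x\mathbb P(Y_x\ne y_x)=1$. Under MTR, Corollary 1 gives
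$$\underline{\mathbb P}(\mathbf y)=\mathbb P(Y_0=2)+\mathbb P(Y_2=0)=0.10,\qquad \overline{\mathbb P}(\mathbf y)=\mathbb P(Y_1\ge1)-\mathbb P(Y_0\ge1)=0.50.$$
Limiting each step to one level adds the rules $(1,2)\Rightarrow(0,1)$ and $(2,2)\Rightarrow(1,1)$. Both nonzero corrections in (4) rise from $0.05$ to $0.20$, and the interval becomes $[0.40,0.50]$.

**Comparison with the LP.** The first simulation design of Hashimoto et al. (2026) has marginals $(66,36,18)$, $(33,50,37)$ and $(13,38,69)$, in units of $1/120$. For $\mathbf y=(0,0,1)$ under MTR, Corollary 1 gives $[0,20/120]$. Their large-sample numerical result is $[0.000,0.167]$.

### 7.2 Combined Data

Add the following hypothetical observational distribution to the trial of Section 2.

| | $Y=0$ | $Y=1$ | $Y=2$ |
|---|---|---|---|
| $X=0$ | 0.05 | 0.20 | 0.05 |
| $X=1$ | 0 | 0.40 | 0 |
| $X=2$ | 0.05 | 0.20 | 0.05 |

Take MTR, $\mathbf y=(0,1,2)$ and $x=1$. An optimal assignment costs $0+0.05+0+0.05$, and the sharp bounds are $[0.30,0.40]$. So each increase in dose helps at least 75% of the patients who chose the middle dose.

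## 8 CONCLUSION

The threshold graph gives explicit sharp bounds and complete identification criteria for almost-sure increment-limited monotonicity in every dimension. For adjacent assumptions, a change of arc lengths accommodates combined data. Theorem 4 shows where formulas of this kind stop.

We have not given closed-form bounds for probability-limited MAs, which let a fraction of subjects violate the limits. For combined data, we bound each joint POs/OVs probability but not sums of them. Whether those sums have closed forms under MTR is left open.

## APPENDIX: PROOFS

### A.1 Preliminaries

We use two classical facts (Schrijver, 2003).

**Potentials.** A directed graph has no negative cycle if and only if it has a *potential*. This is a function $W$ on the nodes such that $W_j-W_i$ is at most the length of each arc $i\to j$.

**Assignment duality.** For a square matrix $\Delta$, there are numbers $u_I,v_J$ with $v_J-u_I\le\Delta(I,J)$ and $\sum_Jv_J-\sum_Iu_I=\min_\sigma\sum_I\Delta(I,\sigma(I))$.

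We also use three elementary operations.

**Gluing.** Distributions of $(A,B)$ and $(B,C)$ that agree on $B$ are marginals of one distribution of $(A,B,C)$.

**Uncrossing** (as in Tchen, 1980). Moving equal masses from $\mathbf y,\mathbf y'$ to $\mathbf y\vee\mathbf y',\mathbf y\wedge\mathbf y'$ preserves the profile. The new types satisfy every rule that both old types satisfy.

**Reflection.** Reversing the outcome scale replaces each threshold event by its complement and reverses all rules and arcs, keeping their lengths.

**Proof of Lemma 1.** Necessity is clear. For sufficiency, define
$$y_x(u)=\max\{k\in[d_Y]:w_{(x,k)}\ge u\},\qquad 0<u\le w_\top.$$
By the trivial rules, $i$ is true at $\mathbf y(u)$ exactly when $u\le w_i$. So $\mathbf y(u)$ satisfies every rule, and the image of Lebesgue measure on $(0,w_\top]$ has profile $w$. ∎

For $w=G$, we call this the *quantile distribution*. If the events $E_i$ are almost surely nested under a compatible distribution, then (5) holds. That distribution is therefore the quantile distribution.

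**Lemma 2.** *If $w_\bot=0$ and $w_j-w_i\le\rho(i,j)$ for all $i,j$, then $w$ and $G-w$ are profiles of nonnegative measures on admissible types.*

**Proof.** The two arcs of a rule $i\Rightarrow j$ give $0\le w_j-w_i\le G_j-G_i$. Apply Lemma 1. ∎

### A.2 Proof of Theorem 1

Let $\rho_Q$ be distance in the enlarged graph, and let $\lambda=\rho_Q(\bot,\top)$. Fix a shortest path. At any type, some arc of this path leads from a false threshold to a true one. If the type is admissible and lies in $Q$, that arc cannot be the reverse of a rule. It is therefore the forward arc $i\to j$ of a rule of the MA. The event that $i$ is false and $j$ is true has probability $G_j-G_i$. Summing along the path gives $\mathbb P(Q)\le\lambda$.

For sharpness, put $w_i=\min\{\lambda,\rho_Q(\bot,i)\}$. This vector satisfies the hypothesis of Lemma 2. The added arcs give $w_i\le w_j$ for each rule $i\Rightarrow j$ of $Q$. By Lemma 1, $w$ is the profile of a measure of mass $\lambda$ on the admissible types in $Q$. Adding a measure with profile $G-w$ gives a compatible distribution with $\mathbb P(Q)\ge\lambda$.

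Now suppose $Q$ requires a nonempty set $I$ of thresholds to be false and a nonempty set $J$ to be true. The added arcs are $\bot\to i$ for $i\in I$ and $j\to\top$ for $j\in J$. Since $\rho(i,\bot)=\rho(\top,j)=0$, we get $\lambda=\min_{i\in I,j\in J}\rho(i,j)$. This proves (1).

For (2), let $I$ and $J$ be all false and all true thresholds at $\mathbf y$. Every path from $I$ to $J$ contains an arc from $I$ to $J$. Such an arc is a forward arc, because $\mathbf y$ is admissible. ∎

### A.3 Proof of Theorem 2(i) and Corollaries 1 and 2

**Validity.** Let $Z$ be the random set of thresholds whose truth values at $\mathbf Y$ and $\mathbf y$ differ. Then $\mathbb P(i\in Z)=q_i$. For an edge $ij$ of $H$, the events $\{i\in Z\}$ and $\{j\in Z\}$ are nested, so $\mathbb P(i,j\in Z)=\min\{q_i,q_j\}$. A forest $F$ has at most $|Z|-1$ edges inside a nonempty $Z$. Hence
$$\mathbb P(\mathbf Y\ne\mathbf y)\le\sum_iq_i-\sum_{ij\in F}\min\{q_i,q_j\}=:T_F .$$

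**Sharpness.** For $u>0$, let $H_u$ be the subgraph of $H$ induced on $\{i:q_i>u\}$, and let $c(u)$ be its number of components. The quantity $T_F$ is the integral over $u$ of the number of vertices of $H_u$ minus the number of edges of $F$ in $H_u$. Build $F$ greedily, in decreasing order of $\min\{q_i,q_j\}$. This forest spans every component of every $H_u$. Thus
$$T:=\min_FT_F=\int_0^1c(u)\,du. \tag{6}$$

Let $C$ be a component of $H_u$. It contains neither $\top$ nor $\bot$, and its members share one truth value at $\mathbf y$. We claim that flipping the truth values on $C$ violates no rule $i\Rightarrow j$.

- Suppose $C$ is false at $\mathbf y$. A violation needs $i\in C$ and $j\notin C$ with $j$ false. But then $ij$ is an edge of $H$ and $q_j\ge q_i>u$, so $j\in C$.
- Suppose $C$ is true at $\mathbf y$. A violation needs $j\in C$ and $i\notin C$ with $i$ true. But then $ij$ is an edge of $H$ and $q_i\ge q_j>u$, so $i\in C$.

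The flip therefore defines an admissible type $\mathbf y^C\ne\mathbf y$. With $\delta$ denoting a point mass, put
$$\mu=(1-T)\,\delta_{\mathbf y}+\int_0^1\sum_{C\text{ component of }H_u}\delta_{\mathbf y^C}\,du .$$
This signed measure has total mass one. It flips threshold $i$ with mass $q_i$, so its profile is $G$.

If $T\le1$, then $\mu$ is compatible and attains (3). If $T>1$, then $\mu$ is negative only at $\mathbf y$. Some convex combination of $\mu$ and a compatible distribution then has mass zero at $\mathbf y$, and this combination is compatible. ∎

**Proof of Corollary 1.** In $H_u$, the false thresholds of treatment $x$ form a path, which is nonempty exactly when $u<\mathbb P(Y_x>y_x)$. The paths at the two ends of an edge $e$ are joined exactly when $u<m_e^+$. The comparison graph is a forest, so the number of false components is
$$\sum_x\mathbb I\big(u<\mathbb P(Y_x>y_x)\big)-\sum_e\mathbb I(u<m_e^+).$$
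The true components are counted in the same way, and (6) gives (4).

Under MTR, the rules of $e=\{x,x+1\}$ are $(x,k)\Rightarrow(x+1,k)$. Hence $m_e^+=\mathbb P(Y_x>y_{x+1})$ and $m_e^-=\mathbb P(Y_{x+1}<y_x)$. The upper bound is (2). ∎

**Proof of Corollary 2.** A model with the observed $\mathbb P(X)$ is compatible exactly when, for each $x$, the distribution of $\mathbf Y$ given $X=x$ is supported on admissible types and has profile $G$. These conditional distributions can be chosen separately. ∎

### A.4 Proof of Theorem 2(ii) and (iii)

We first show that leaving a conjunction from above and leaving it from below can be maximized separately.

**Lemma 3.** *Let $\alpha^*=\overline{\mathbb P}(\mathbf Y\not\le\mathbf b)$ and $\beta^*=\overline{\mathbb P}(\mathbf Y\not\ge\mathbf a)$. Then $\underline{\mathbb P}(Q)=(1-\alpha^*-\beta^*)_+$.*

**Proof.** The union bound gives "$\ge$". For the converse, fix $0\le\theta\le\alpha^*$. Consider pairs of nonnegative measures $(\mu',\mu'')$ whose sum is compatible, where $\mu'$ has mass $\theta$ and is supported on $\{\mathbf y\not\le\mathbf b\}$. These pairs form a nonempty compact set. Choose one maximizing $\int\sum_xy_x\,d\mu'$.

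Suppose $\mathbf y'$ and $\mathbf y''$ lie in the supports of $\mu'$ and $\mu''$, with $\mathbf y''\not\le\mathbf y'$. Uncrossing them, and giving the maximum to $\mu'$, improves the objective. So $\mathbf y''\le\mathbf y'$ always holds. Consequently $\mu''(E_i)>0$ forces $\mu'(E_i)=\theta$, and the profile of $\mu'$ is $\min\{G_i,\theta\}$.

By reflection, for $0\le\theta'\le\beta^*$ there is a measure on admissible types $\mathbf y\not\ge\mathbf a$ with profile $(G_i-1+\theta')_+$.

Take $\theta=\alpha^*$ and $\theta'=\min\{\beta^*,1-\alpha^*\}$. The remainder
$$G_i-\min\{G_i,\theta\}-(G_i-1+\theta')_+$$
is a nondecreasing function of $G_i$ that vanishes at zero. By Lemma 1, it is the profile of a measure on admissible types, of mass $(1-\alpha^*-\beta^*)_+$. The three measures sum to a compatible distribution, and only the third can give mass to $Q$. ∎

**Part (ii).** By (1), $\alpha^*=G_{s^+}+\rho(s^+,t^+)$ and $\beta^*=1-G_{s^-}+\rho(t^-,s^-)$. Apply Lemma 3. ∎

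**Part (iii).** By Lemma 3 and reflection, it suffices to prove $\alpha^*=\alpha$. If $k_x\le b_x+1$ for all $x$, then
$$\{\mathbf Y\not\le\mathbf b\}\subseteq\bigcup_xE_{(x,k_x)}\subseteq E_{(r,k_r)}\cup\bigcup_{(s,t)}\big(E_{(t,k_t)}\setminus E_{(s,k_s)}\big).$$
So $\alpha^*\le\alpha$ by (1).

For the reverse inequality, define the following from the leaves upward, for $0\le k\le d_Y$:
$$g_{st}(k)=\min_{0\le l\le b_t+1}\{\rho((s,k),(t,l))+g_t(l)\},\qquad g_s=\sum_{t\text{ child of }s}g_{st}.$$
Then $\alpha=\min_{k\le b_r+1}\{G_{(r,k)}+g_r(k)\}$. Each $g_{st}$ is nonnegative. It is also nondecreasing, because the arc $(s,k)\to(s,k+1)$ has length zero.

Call $\phi$ a *share* of $Y_s$ if $\phi(0)=0$ and $0\le\phi(k+1)-\phi(k)\le\mathbb P(Y_s=k)$ for $k\in[d_Y]$. Let $N_s$ be the event that $Y_t>b_t$ for some $t$ in the subtree rooted at $s$.

**Claim.** *Let $\phi$ be a share of $Y_s$ with $\phi(k)\le g_s(k)$ for $k\le b_s+1$. The POs in the subtree can be coupled, respecting their marginals and limits, together with an event $M\subseteq N_s$ such that $\mathbb P(M,Y_s<k)=\phi(k)$ for all $k$.*

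We prove the claim by induction on the subtree, in three steps.

*Step 1: divide the share among the children.* Write
$$\phi(\min\{k,b_s+1\})=\sum_t\phi_t(k),$$
with each $\phi_t$ nondecreasing, $\phi_t(0)=0$ and $\phi_t\le g_{st}$. This can be done for $k=1,\dots,b_s+1$ in turn. Indeed, the available amounts $g_{st}(k)-\phi_t(k-1)$ are nonnegative and sum to at least $\phi(k)-\phi(k-1)$. Afterwards keep $\phi_t$ constant. Each $\phi_t$ is a share. At a leaf, both sides of the equation are zero.

*Step 2: pass each part to its child.* Put
$$\psi_i=\max_k\{\phi_t(k)-\rho((s,k),i)\}.$$
This function has three properties.

- The triangle inequality gives $\psi_i-\psi_j\le\rho(i,j)$.
- We have $\psi_{(s,k')}=\phi_t(k')$, since $\phi_t(k)-\phi_t(k')\le(G_{(s,k')}-G_{(s,k)})_+\le\rho((s,k),(s,k'))$. In particular, $\psi_\top=0$.
- Since $\phi_t\le g_{st}$, we have $\psi_{(t,l)}\le g_t(l)$ for $l\le b_t+1$.

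Apply Lemma 2 to $w=\psi_\bot-\psi$. It gives a compatible distribution with an event $M_t$ such that $\mathbb P(M_t\setminus E_i)=\psi_i$. Keep only $Y_s$, $Y_t$ and the indicator of $M_t$. The function $l\mapsto\psi_{(t,l)}$ is a share of $Y_t$ to which the induction hypothesis applies. Glue the resulting coupling along $Y_t$ and the indicator. We then have $M_t\subseteq N_t$.

*Step 3: assemble the children.* Since $\phi$ is a share, we can couple $Y_s$ with *disjoint* events $M_t$ satisfying $\mathbb P(M_t,Y_s<k)=\phi_t(k)$. These events lie in $\{Y_s\le b_s\}$. Choose also $M'\subseteq\{Y_s>b_s\}$ with $\mathbb P(M',Y_s=k)=\phi(k+1)-\phi(k)$ for $k>b_s$. Glue each child's system along $Y_s$ and the indicator of $M_t$. All limits hold, because each belongs to an edge of the tree. The event $M=M'\cup\bigcup_tM_t$ proves the claim.

Finally, $\alpha\le1$, as we see by taking all $k_x=0$. So $\phi(k)=(\alpha-G_{(r,k)})_+$ is a share of $Y_r$, and it is at most $g_r(k)$ for $k\le b_r+1$. The claim gives a compatible distribution with $\mathbb P(N_r)\ge\phi(d_Y)=\alpha$. ∎

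### A.5 Proof of Theorem 3

**Part (i).** The arc lengths are chosen so that $W$ is a potential exactly when the following two conditions hold.

(a) For all $s$ and $k\in[d_Y]$,
$$0\le W_{(s,k)}-W_{(s,k+1)}\le\mathbb P(Y_s=k)-\mathbb P(X=s,Y=k).$$

(b) For each pair $s,s+1$, let $w$ equal $W$ on treatment $s$ and $W+O$ on treatment $s+1$. Then $0\le w_j-w_i\le G_j-G_i$ for each cross rule $i\Rightarrow j$ of the pair.

In a compatible model, put $W_{(s,k)}=\mathbb P(Y_s\ge k,X>s)$. Then (a) holds. So does (b), because $w$ and $G-w$ are the profiles of the subpopulations $X>s$ and $X\le s$. Hence there is no negative cycle.

Conversely, let $W$ be a potential, normalized by $W_{(0,d_Y)}=0$. The added rules give $W_{(s,d_Y)}=0$ and $W_{(s,0)}=\mathbb P(X>s)+c$ for some constant $c$. Let $\pi_s^>$, $\pi_s^=$ and $\pi_s^<$ be the measures on $[d_Y]$ whose upper tails are $W$, $O$ and $G-O-W$ on treatment $s$. They are nonnegative by (a). The measure $\pi_{d_X-1}^>$ has mass $c$, and $\pi_0^<$ has mass $-c$. So $c=0$, and both measures vanish.

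By (b) and Lemma 1 for two treatments, there are two couplings that respect the limits on $Y_{s+1}-Y_s$:

- a coupling of $\pi_s^>$ with $\pi_{s+1}^>+\pi_{s+1}^=$;
- a coupling of $\pi_s^<+\pi_s^=$ with $\pi_{s+1}^<$.

Build a network with two layers, each having a node $(s,k)$ for $s\in[d_X]$ and $k\in[d_Y]$. Use the first couplings as flows in the first layer, and the second couplings as flows in the second layer. Send flow $\pi_s^=(k)$ from the first copy of $(s,k)$ to the second.

This is an acyclic flow from the first layer at treatment $0$ to the second layer at treatment $d_X-1$, conserved at all other nodes. Decompose it into paths. Each path determines an admissible type and changes layer at exactly one treatment, which we take to be $X$. The resulting model has $\mathbb P(X=s,Y=k)=\pi_s^=(k)$, and $Y_s$ has distribution $\pi_s^>+\pi_s^=+\pi_s^<$. It is therefore compatible. This holds for every choice of couplings and every path decomposition.

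**Part (ii).** The proof of (i) applies equally to unnormalized data. It needs only that the observational masses are nonnegative and that each experimental arm has the same total mass as they do.

Some compatible model gives $(\mathbf y,x)$ mass at least $\lambda\ge0$ exactly when the data, minus $\lambda$ times the data of that point mass, come from a nonnegative measure satisfying the MA. Arc lengths are linear in the data. By (i), the condition is that $\lambda\le\mathbb P(X=x,Y=y_x)$ and $\ell(C)\ge\lambda\,\ell_{\mathbf y,x}(C)$ for every cycle $C$. This gives the formula.

**Part (iii).** Let $W$ be a normalized potential. For $t<x$, put $R_t=\{X>t\}$ and $w^t=W+\kappa^t$. For $t>x$, put $R_t=\{X<t\}$ and $w^t=-(W+\kappa^t)$. In a model with potential $W$, the vector $w^t$ is the profile of $(Y_t,Y_{t'})$ on $R_t$. Define
$$n_t=w^t_{(t',y_{t'})}-w^t_{(t',y_{t'}+1)},\qquad \Lambda_t=w^t_{(t,y_t)}-w^t_{(t,y_t+1)}+\max_{C_t^+}w^t-\min_{C_t^-}w^t .$$
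Apply (4) to these two treatments, scaled to the mass of $R_t$. The least mass that a coupling with profile $w^t$ can give to $(y_t,y_{t'})$ is
$$f_t=(n_t+\Lambda_t)_+ . \tag{7}$$
Put $o=\mathbb P(X=x,Y=y_x)$ and $\Phi(W)=o+\sum_{t\ne x}\Lambda_t$.

*Every model with potential $W$ gives $(\mathbf y,x)$ mass at least $\Phi(W)$.* Consider a subject with $X=x$, $Y=y_x$ and $\mathbf Y\ne\mathbf y$. For some $t\ne x$, this subject lies in $R_t\cap\{Y_{t'}=y_{t'},Y_t\ne y_t\}$. By (7), that event has probability at most $n_t-f_t\le-\Lambda_t$. The union bound proves the statement.

*Some compatible model gives it mass at most $\Phi(W)_+$.* In the network of part (i), choose couplings attaining (7). The path of $(\mathbf y,x)$ has arcs with flows $o$ and $f_t$ for $t\ne x$. Its inner nodes have throughputs $n_t$ for $t\ne x$.

If some $f_t$ is zero, the path has weight zero. Otherwise, decompose the flow so that each inner node diverts as much as possible of the mass that has followed the path so far. If that mass is $z$, the throughput is $n$ and the next arc carries $f$, then $(z-(n-f))_+$ continues. The final weight is $(o+\sum_t(f_t-n_t))_+=\Phi(W)_+$.

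*Minimizing over $W$.* By the definition of sources and sinks,
$$\Phi(W)=o+\sum_I\max_{i\in I}(W_i+\kappa_i^I)-\sum_J\min_{j\in J}(W_j+\kappa_j^J),$$
where each set carries the $\kappa^t$ of the treatment $t$ from which it arises. This expression is unchanged when a constant is added to $W$. Since $W_j-W_i\le\rho^*(i,j)$, we have $\Phi(W)\ge o-\sum_I\Delta(I,\sigma(I))$ for every $\sigma$.

Take $u_I,v_J$ from assignment duality, and put
$$W_j=\min_{I,\ i\in I}\{u_I-\kappa_i^I+\rho^*(i,j)\}.$$
This is a potential. It satisfies $W_i+\kappa_i^I\le u_I$ for $i\in I$, and $W_j+\kappa_j^J\ge\min_I\{u_I+\Delta(I,J)\}\ge v_J$ for $j\in J$. Hence $\Phi(W)\le o-\min_\sigma\sum_I\Delta(I,\sigma(I))$. ∎

### A.6 Proof of Theorem 4

**Coloring the system.** We first rewrite the system so that each unknown has a color in $\{0,1,2\}$ and each equation reads $z_p+z_q+z_r=\gamma$. Each equation will contain one unknown of each color and have $\gamma\in[0,1]$. Colors are taken modulo 3.

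Add unknowns $o_c$ of color $c$ with $o_0+o_1+o_2=0$, so that all three vanish. Replace each original unknown $z$ by copies $z^{(0)},\dots,z^{(5)}$, where $z^{(m)}$ has color $m$. Impose
$$z^{(m)}+z^{(m+1)}+o_{m+2}=1,\qquad m=0,\dots,4.$$
The even copies then equal $z$, and the odd copies equal $1-z$. Replace $z_p+z_q=z_r$ by $z_p^{(0)}+z_q^{(4)}+z_r^{(5)}=1$. Replace $z_p=\gamma$ by $z_p^{(0)}+o_1+o_2=\gamma$.

**The causal problem.** Outcomes are binary. Each treatment $t$ receives a weight $h_t$, and we set $\mathbb P(Y_t=1)=h_t/9$. Write $s\sqsubset t$ for the condition $Y_s\le Y_t$.

- For each color $c$, create a treatment $c$ of weight $3$ and a treatment $\bar c$ of weight $6$. Impose $c+1\sqsubset\bar c$ and $c+2\sqsubset\bar c$.
- For each unknown $z_p$ of color $c$, create treatments $p_1,p_2,p_3,p_4$ of weights $2,5,4,7$. Impose
$$p_1\sqsubset\overline{c+2},\quad p_1\sqsubset p_2,\quad c+2\sqsubset p_2,\quad p_3\sqsubset p_2,$$
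$$p_3\sqsubset\overline{c+1},\quad p_3\sqsubset p_4,\quad c+1\sqsubset p_4,\quad p_1\sqsubset p_4 .$$
- For each equation with constant $\gamma$, create a treatment $e$ of weight $3+\gamma$. Impose $p_1\sqsubset e\sqsubset p_4$ for each of its three unknowns $z_p$.

Weights are nondecreasing along $\sqsubset$, so the experimental data are compatible by Lemma 1. The observational data are $\mathbb P(X=c,Y=1)=1/3$ for $c=0,1,2$.

**Part (i).** The three events $\{Y_c=1\}$ have probability $1/3$ each. The second and third statements therefore both say that these events partition the population in some distribution compatible with the experimental data.

Apply Lemma 1 within each part. Such a distribution exists exactly when there are vectors $w_t\in[0,3]^3$, with coordinates $9\,\mathbb P(Y_t=1,Y_c=1)$, satisfying three conditions:

- the coordinates of $w_t$ sum to $h_t$;
- $w_c$ is three times the $c$-th unit vector;
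- $w_s\le w_t$ whenever $s\sqsubset t$.

Take an unknown $z_p$ of color $c$, and list coordinates in the order $c,c+1,c+2$. The conditions force $w_{\overline{c+2}}=(3,3,0)$ and $w_{\overline{c+1}}=(3,0,3)$. They then force, for some $\xi$ and $\eta$,
$$w_{p_1}=(\xi,2-\xi,0),\quad w_{p_2}=(\xi,2-\xi,3),\quad w_{p_3}=(\eta,0,4-\eta),\quad w_{p_4}=(\eta,3,4-\eta).$$
The conditions $p_3\sqsubset p_2$ and $p_1\sqsubset p_4$ give $\xi=\eta$. Since all coordinates lie in $[0,3]$, this value is $1+z_p$ for some $z_p\in[0,1]$.

If $z_p$ occurs in equation $e$, then $p_1\sqsubset e\sqsubset p_4$ forces coordinate $c$ of $w_e$ to equal $1+z_p$. The coordinates of $w_e$ sum to $3+\gamma$, so the equation holds.

Conversely, given a solution, define the vectors by these formulas. They satisfy all conditions, because $w_e\in[1,2]^3$, $2-\xi\le1$ and $4-\eta\ge2$.

**Part (ii).** Apply the construction to $z_0=\gamma$ and $z_m+z_m=z_{m+1}$ for $0\le m<N$. This system is solvable exactly when $\gamma\le\gamma^*:=2^{-N}$. The MA does not depend on $\gamma$.

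Nine times each data entry is an integer, except for one entry where it is $3+\gamma$. A rational affine function of the data therefore has the form $(K+c_e\gamma)/(9c)$ with $K$ an integer. If it vanishes at $\gamma^*$ but not for all $\gamma$, then $|c_e|=2^N|K|\ge2^N$. It remains to find such a function in each expression.

The three-term lower bound is zero at $\gamma^*$ and positive beyond it. In a finite maximum, one function attains the maximum throughout some interval immediately to the right of $\gamma^*$. That function is as required.

For the upper bound, let $\mu_0$ be a model compatible with both data sets at $\gamma=0$. We claim that some $(\mathbf y,x)$ in its support has sharp upper bound zero at $\gamma^*$. Otherwise, averaging gives a model $\mu^*$ for $\gamma^*$ whose support contains that of $\mu_0$. For small $\varepsilon>0$, the measure $\mu^*+\varepsilon(\mu^*-\mu_0)$ is then a model for $(1+\varepsilon)\gamma^*$, contradicting (i). For this $(\mathbf y,x)$, a function attaining the minimum at $\gamma^*$ vanishes there and is positive at $\gamma=0$. ∎

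### A.7 Proof of Theorem 5

By (1), a type has positive upper bound exactly when no path of length zero leads from a false threshold to a true one. This says that the type is possible. By averaging, some compatible distribution $\mu^\circ$ has exactly the possible types as its support.

**Part (i).** If the identity fails for two possible types, uncrossing them in $\mu^\circ$ changes $\mathbb E[f(\mathbf Y)]$.

Conversely, suppose the identity holds. Among compatible distributions with a given value of $\mathbb E[f(\mathbf Y)]$, choose one maximizing $\mathbb E[(\sum_xY_x)^2]$. Uncrossing two incomparable types would preserve the first expectation and increase the second. So the support is totally ordered. The events $E_i$ are then nested, and the distribution is the quantile distribution. Only one value of $\mathbb E[f(\mathbf Y)]$ can therefore occur.

**Part (ii).** Under the displayed condition, $Q=E_{t^-}\setminus E_{s^+}$ and $E_{s^+}\subseteq E_{t^-}$ almost surely. This gives sufficiency and the formula.

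For necessity, suppose $\mathbb P(Q)$ is identified and positive. Let
$$S=\{j:x^-\preceq j\text{ for some }x\}.$$
This set is upward closed and contains $\top$. Its members are true at every possible type in $Q$, so it contains neither $\bot$ nor any $x^+$. Hence $S$ is the set of true thresholds of a possible type in $Q$.

If the thresholds $x^-$ have no least element, two minimal ones $i,i'$ are incomparable. Neither is equivalent to $\top$. Removing the equivalence class of $i$ from $S$, or that of $i'$, gives two possible types. Both lie outside $Q$, as does their minimum, while their maximum lies in $Q$. This contradicts (i).

So there is a least element $t^-$. By reflection, the thresholds $x^+$ have a greatest element $s^+$. Thus $Q=E_{t^-}\setminus E_{s^+}$ almost surely. Evaluating under the quantile distribution shows that its positive probability is $G_{t^-}-G_{s^+}$. It follows that $\mathbb P(E_{s^+}\setminus E_{t^-})=0$ in every compatible model. By (1), $s^+\preceq t^-$.

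**Part (iii).** If all thresholds are comparable, the events $E_i$ are nested in every compatible model, which gives (5). If $i$ and $j$ are incomparable, then by (1) both $E_i\setminus E_j$ and $E_j\setminus E_i$ have positive probability under $\mu^\circ$. So $\mu^\circ$ differs from the quantile distribution. ∎

### A.8 Proof of Theorem 6

If two admissible types are incomparable, their equal mixture and its uncrossing are different distributions with the same marginals. If the admissible types are totally ordered, every compatible distribution is the quantile distribution. So identification holds for all data exactly when the admissible types are totally ordered.

Under Assumption 3, each type has the form $k\mathbf 1+\mathbf 1_T$, where $T$ is a proper, possibly empty, final segment of the treatments. These types are totally ordered.

Conversely, suppose the admissible types are totally ordered. All constant types are admissible, so each admissible $\mathbf y$ is comparable with all of them. No integer can then lie strictly between the smallest and largest coordinates of $\mathbf y$. Hence $\mathbf y=k\mathbf 1+\mathbf 1_T$ for some set $T$.

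The limits involve only differences, so $\mathbf 1_T$ is admissible too. The sets $T$ that occur are therefore nested. Relabel the treatments so that each is a final segment. Every admissible type then satisfies $0\le y_s-y_t\le1$ for all $s>t$. ∎
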